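# The price of the oracle allocation in active regression over convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who already knew a person's forgetting function could put every trial where it is needed to verify that function. We ask how many more trials are needed without this knowledge. The function is a vector $\mu$ of $n$ Bernoulli means in a known compact convex set. We compare adaptive procedures with the oracle allocation at the hardest point within $O(\epsilon)$ of $\mu$, allowing a constant factor in the accuracy $\epsilon$. For $\ell_2$ error, the worst-case ratio is $\sqrt n$ up to logarithmic factors. One procedure achieves this ratio for every convex set and every norm, and no procedure does better on a certain polytope of decreasing convex functions. If the oracle and the learner must instead produce a confidence band, with widths measured in any monotone norm, the ratio is $O(\log(n/\delta))$ at confidence $1-\delta$, for every convex set. This case includes $\ell_\infty$ estimation, and the logarithm is necessary.

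## 1 Introduction

A forgetting function gives the probability of remembering an item after each possible delay. Its form is evidence about how memory works [21], but each trial yields only one bit about it. Since the function is known to have a shape, one hopes to save trials by choosing delays adaptively.

The manuscript *Active monotonic regression* [1] turns this hope into a general question. The unknown means $\mu$ lie in a convex set $K$. An *oracle allocation* is the cheapest allocation that pins $\mu$ down to accuracy $\epsilon$, and computing it requires knowing $\mu$. Can an adaptive procedure approach its cost, in $\ell_\infty$ or in $\ell_2$? The manuscript gives a partial argument for $\ell_\infty$, which uses a non-convex program and assumes that $K$ is a cone near $\mu$.

Here, we answer the question for arbitrary compact convex sets and Bernoulli observations. The *price* is the ratio of the adaptive cost to the largest oracle cost within $O(\epsilon)$ of $\mu$, with a constant factor allowed in the accuracy. We show that such a neighborhood is unavoidable.

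1. **In $\ell_2$, the worst-case price is $\sqrt n$, up to logarithms.** The upper bound holds for every $K$ and every norm (Theorem 2). The lower bound holds for a specially constructed convex class of forgetting functions (Theorem 3).
2. **For confidence bands, the price is logarithmic.** This holds for every $K$ and every monotone norm of the widths (Theorem 1). The oracle in this comparison gives a lower bound for all valid procedures, adaptive or not.
3. **One parameter describes the intermediate cases.** For estimating a linear image of $\mu$ in a monotone norm, the worst-case price is $\min\{k,\sqrt n\}$, where $k$ coordinates suffice to approximate the norm. This holds up to logarithms and a constant in the approximation, when the image has dimension at most $n/2$ (Theorem 4).

For the class of all non-increasing functions with values in $[1/4,3/4]$, the band procedure matches the oracle at $\mu$ itself, up to the same logarithm (Section 5).

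## 2 Adaptive procedures and active sampling

Psychophysical procedures such as QUEST [19] choose each stimulus under a parametric model. The closest nonparametric results concern particular one-dimensional classes. Simchowitz, Jamieson, Suchow and Griffiths [17] nearly match the oracle for convex functions in $L_\infty$. Gaillard, Gerchinovitz and de Montbrun [11] do so in $L_p$ for monotone functions observed without noise.

General results pay for the size of the class or require very high confidence. Hegedüs [13] bounds query complexity by a certificate size times the logarithm of the number of hypotheses. For convex model classes, Chen et al. [6] multiply a decision-estimation lower bound by the logarithm of a fractional covering number, which can be of order $n$ in our problem. Pure-exploration algorithms match the oracle as $\delta\to0$, with additional terms at fixed $\delta$ [8].

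Several of our tools are borrowed. The band oracle is a local Hellinger modulus in the tradition of [10, 5]. The procedure combines tests between convex hypotheses [12], betting [20], exploration by optimization [16], and the entropy projections used in smooth boosting [2]. It can be viewed as an extension of noisy binary search [4] to arbitrary convex sets. The lower bound uses the graphs of polynomials, as in [15, 9].

## 3 Active regression over a convex set

### 3.1 Problem description

Let $K\subseteq[0,1]^n$ be nonempty, compact and convex, and let $\mu\in K$ be unknown. A trial at arm $i$ returns an independent Bernoulli$(\mu_i)$ variable. The forgetting functions of [1] form the set
$$S=\{\theta\in[0,1]^n:\ \theta_{i+1}\le\theta_i,\ \ \theta_{i-1}-2\theta_i+\theta_{i+1}\ge0\}.$$

The *target* is $L\mu\in\mathbb R^d$, for a known linear map $L$. The main case is $L=I$, but the proofs need other maps. Error is measured in a norm $\|\cdot\|$ on $\mathbb R^d$.

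A norm is *monotone* if $\|x\|\le\|y\|$ whenever $|x_j|\le|y_j|$ for all $j$. In that case every $x\ge0$ has a $z\ge0$ with $\|z\|_*\le1$ and $\langle z,x\rangle=\|x\|$. A *band* is a box $[l,u]\subset\mathbb R^d$, and its *width* is $\|u-l\|$.

We write $C$ for universal constants and $|\tau|=\sum_i\tau_i$. The squared Hellinger distance
$$h(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}$$
is jointly convex and satisfies $\frac12(a-b)^2\le h(a,b)\le1$. On $[1/4,3/4]$ it is at most $(a-b)^2$.

We use four standard facts.

- *Minimax theorem* [18]. A continuous convex-concave function on a product of compact convex sets has a saddle point.
- *Ville's inequality.* A nonnegative supermartingale started at $M_0$ ever reaches $x$ with probability at most $M_0/x$.
- *Gibbs' inequality.* $\mathbb E_Pf\le KL(P,Q)+\log\mathbb E_Qe^f$.
- *Pythagorean inequality* [7]. If $p$ minimizes $KL(\cdot,\pi)$ over a convex set containing $p'$, then $KL(p',\pi)\ge KL(p',p)+KL(p,\pi)$.

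### 3.2 Oracle allocations

Let $V(\tau)=\{x:\tau_ix_i^2\le1\text{ for all }i\}$. Define $B(\nu,\epsilon)$ as the value of
$$\begin{aligned}\underset{\tau\in\mathbb R_+^n}{\text{minimize}}\quad&|\tau|\\ \text{subject to}\quad&\|L(\theta-\nu)\|\le\epsilon\quad\forall\theta\in K\cap(\nu+V(\tau)).\end{aligned}\tag{1}$$
By Hoeffding's inequality, $\frac12\tau_i\log(2n/\delta)$ trials at each arm $i$ put the empirical means in $\mu+V(\tau)$ with probability at least $1-\delta$. Thus the oracle program (6) of [1], with this confidence box, has value $\frac12B(\mu,\epsilon)\log(2n/\delta)$.

For bands we let the oracle pool evidence across arms. Put
$$U(\nu,\tau)=\Big\{\theta\in K:\sum_i\tau_ih(\nu_i,\theta_i)\le1\Big\},$$
and let $w_j(\nu,\tau)$ be the length of the interval $\{(L\theta)_j:\theta\in U(\nu,\tau)\}$. For a monotone norm, define $T(\nu,\epsilon)$ as the value of
$$\begin{aligned}\underset{\tau\in\mathbb R_+^n}{\text{minimize}}\quad&|\tau|\\ \text{subject to}\quad&\|w(\nu,\tau)\|\le\epsilon.\end{aligned}\tag{2}$$

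Uniform allocations show that both values are bounded in $\nu$. Since $U(\nu,2\tau)\subseteq\nu+V(\tau)$,
$$T(\nu,2\epsilon)\le2B(\nu,\epsilon)\quad\text{in the }\ell_\infty\text{ norm.}\tag{3}$$
Finally, let
$$\bar T(\mu,\epsilon,r)=\sup\{T(\nu,\epsilon):\nu\in K,\ \|L(\nu-\mu)\|\le r\},$$
and define $\bar B$ in the same way.

### 3.3 Reduction to a single scale

The next lemma plays the role of the rescaling argument in [1], with convexity in place of the cone assumption.

**Lemma 1** *Let $\mu,\nu\in K$, $s\in(0,1]$ and $\nu'=\mu+s(\nu-\mu)$. Then $T(\nu,\epsilon/s)\le sT(\nu',\epsilon)$ and $B(\nu,\epsilon/s)\le s^2B(\nu',\epsilon)$.*

**Proof** The map $\theta\mapsto\theta'=\mu+s(\theta-\mu)$ sends $K$ into $K$ and multiplies differences by $s$. Joint convexity gives $h(\nu_i',\theta_i')\le s\,h(\nu_i,\theta_i)$, so the map sends $U(\nu,s\tau)$ into $U(\nu',\tau)$. It also sends $\nu+V(s^2\tau)$ into $\nu'+V(\tau)$. ■

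## 4 Estimation and measurement allocations

### 4.1 PAC measurement allocation

We first show that (2) limits every procedure. The proof is a change of measure, as in [14].

**Lemma 2** *Let the norm be monotone, $\eta\in(0,1]$ and $\delta\le\eta^2/100$. Suppose that under every $\theta\in K$ a procedure stops and returns a band of width at most $\epsilon$, which contains $L\theta$ with probability at least $1-\delta$. Then under each $\nu\in K$ its expected number of trials is at least*
$$\frac{\eta^2}{1600}\,T(\nu,(1+\eta)\epsilon)\log(1/\delta).$$

**Proof** Let $m_i$ be the expected number of trials at arm $i$ under $\nu$, which we may assume is finite. Put $s=\eta/10$, $\ell=\log(1/\delta)$ and $\tau_i=16m_i/(s^2\ell)$.

Take $\theta\in U(\nu,\tau)$ and let $\theta'=(1-s)\theta+s\nu$. The Bernoulli laws $P,Q$ with means $\nu_i,\theta_i'$ satisfy $P\le Q/s$. Bounding $KL$ by $\chi^2$ gives
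$$KL(P,Q)\le\sum(\sqrt P-\sqrt Q)^2\big(1+\sqrt{P/Q}\big)^2\le\frac8s\,h(\nu_i,\theta_i).$$
By the chain rule, the divergence between the laws of the whole experiment under $\nu$ and $\theta'$ is at most $s\ell/2$.

Let $F$ be the event that the band misses $L\theta'$. Gibbs' inequality with $f=\frac\ell2\mathbf 1_F$ gives $\frac\ell2\mathbb P_\nu(F)\le s\ell/2+\sqrt\delta$. Hence $\mathbb P_\nu(F)\le2s$.

Apply this to the maximizer and the minimizer of $(L\theta)_j$ on $U(\nu,\tau)$. We obtain
$$\mathbb E_\nu(u_j-l_j)\ge(1-4s)(1-s)\,w_j(\nu,\tau)\ge w_j(\nu,\tau)/(1+\eta).$$
Monotonicity and Jensen's inequality give $\|w(\nu,\tau)\|\le(1+\eta)\epsilon$. So $|\tau|\ge T(\nu,(1+\eta)\epsilon)$. ■

### 4.2 Width minimization for bands and the $\ell_\infty$ objective

**Theorem 1** *Fix $K$, $L$, a monotone norm, $\epsilon>0$, $\eta\in(0,1]$ and $\delta\in(0,1)$. The procedure below always stops and returns a band of width at most $(1+\eta)\epsilon$. For every $\mu\in K$, with probability at least $1-\delta$, the band contains $L\mu$ and the number of trials is at most*
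$$\frac C{\eta^2}\,\bar T\big(\mu,\epsilon,(1+\eta)^2\epsilon\big)\log\frac{2d}{\eta\delta}.$$

For example, take $L=I$ and the $\ell_\infty$ norm, and apply the theorem at accuracy $2\epsilon$. The midpoint of the band has error at most $(1+\eta)\epsilon$. By (3), for fixed $\eta$ the cost is at most a *constant* times the largest value of the oracle program of [1] within distance $2(1+\eta)^2\epsilon$ of $\mu$.

#### 4.2.1 Adaptive allocation

Put $\alpha=1+\eta$. The procedure works in rounds. A round has a scale $\rho$ and an error probability $\delta'$. It receives a band $[l,u]$ of width at most $\alpha^2\rho$ and tries to shrink it to width $\alpha\rho$. If the band is already that narrow, the round returns it at once. If a round *fails*, the whole procedure stops and returns an arbitrary band of width zero.

Let $K'=\{\theta\in K:L\theta\in[l,u]\}$, and fail if this set is empty. Cut each nondegenerate interval $[l_j,u_j]$ into $\lceil16/\eta\rceil$ closed *cells* of equal length $\Delta_j$. Set $\Delta_j=0$ for degenerate intervals. Then $\|\Delta\|\le\eta\rho/4$, and the number of cells is $N\le17d/\eta$.

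A cell $c=[a_c,b_c]$ in coordinate $j(c)$ carries two convex hypotheses,
$$H_c^-=\{\theta\in K':(L\theta)_{j(c)}\le b_c\},\qquad H_c^+=\{\theta\in K':(L\theta)_{j(c)}\ge a_c\}.$$
Each has a *wealth* $W_c^\pm$, initially 1, and is *rejected* once its wealth reaches $4N/\delta'$. Rejecting $H_c^-$ raises the lower limit of the current band to at least $b_c$. Rejecting $H_c^+$ lowers its upper limit to at most $a_c$. The cells and the hypotheses stay fixed during the round.

Let $\mathcal P$ be the set of probability vectors $p$ on cells for which some $z\ge0$ with $\|z\|_*\le1$ satisfies
$$p_c\le\frac{z_{j(c)}\Delta_{j(c)}}{\alpha\rho}\quad\text{for all }c.$$
This set is compact and convex. It has the following property:

$(*)$ *While the current band has width greater than $\alpha\rho$, some $p\in\mathcal P$ is supported on cells inside that band.*

Indeed, if $x$ is the vector of side lengths of the band, choose $z\ge0$ with $\|z\|_*\le1$ and $\langle z,x\rangle=\|x\|$. Then put $p_c=z_{j(c)}\Delta_{j(c)}/\|x\|$ on those cells.

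For a distribution $\lambda$ on arms, let $\mathbb E_{\lambda,\theta}$ denote expectation over $i\sim\lambda$ and $X\sim\text{Bernoulli}(\theta_i)$. The round repeats four steps.

1. Put $Z_c=\frac12\log(W_c^+W_c^-)$, and let $p$ attain
$$\Psi(Z)=\min_{p\in\mathcal P}\sum_cp_c(Z_c+\log p_c).$$
2. Choose $\lambda$ and *bets* $g_c^\pm:\{1,\dots,n\}\times\{0,1\}\to[\frac14,4]$ to solve the following program, and record its value $v$:
$$\begin{aligned}\underset{\lambda,\,g}{\text{minimize}}\quad&\max_{\nu\in K'}\ \sum_c\frac{p_c}2\,\mathbb E_{\lambda,\nu}\Big[\frac1{g_c^+}+\frac1{g_c^-}\Big]\\ \text{subject to}\quad&\mathbb E_{\lambda,\theta}\,g_c^\pm\le1\quad\forall c,\ \forall\theta\in H_c^\pm.\end{aligned}\tag{4}$$
3. Draw $i\sim\lambda$, observe the outcome $X$ of one trial at arm $i$, and multiply each $W_c^\pm$ by $g_c^\pm(i,X)$. Update the band.
4. If the band is empty, fail. If its width is at most $\alpha\rho$, return it. Otherwise, fail if the product of the recorded values is at most $\delta'^2/(8N^2)$.

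#### 4.2.2 Solving the optimization problem of (4)

Use the variables $\lambda$ and $y(i,x)=\lambda_ig(i,x)$, with one $y$ for each bet. The constraints of (4) are then linear, and the feasible set is compact and convex. For fixed $\nu$, the objective is a nonnegative combination of the terms $\lambda_i^2/y(i,x)$. With $0/0=0$, these are convex and continuous on the feasible set. So (4) is a convex program in $O(nd/\eta)$ variables.

The expression being maximized is also affine in $\nu$. By the minimax theorem, *the value of (4) is unchanged if $\nu$ is revealed before $\lambda$ and $g$ are chosen.* This is what lets us compare with the oracle.

We need a bounded version of the classical test between convex hypotheses (compare [12]).

**Lemma 3** *Let $H\subseteq[0,1]^n$ be compact and convex, and let $\gamma\in(0,1]$. Suppose $\sum_i\lambda_ih(\nu_i,\theta_i)\ge\gamma$ for all $\theta\in H$. Then some bet $g$ satisfies $\mathbb E_{\lambda,\theta}\,g\le1$ on $H$ and $\mathbb E_{\lambda,\nu}[1/g]\le e^{-\gamma/2}$.*

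**Proof** If $H$ is empty, take $g=4$. Otherwise, for functions $\psi$ with $|\psi|\le\frac12$, let
$$F(\psi,\theta)=\mathbb E_{\lambda,\nu}[\psi-\psi^2]-\mathbb E_{\lambda,\theta}[\psi+\psi^2].$$
Fix $\theta\in H$, and let $P,Q$ be the laws of $(i,X)$ under $\nu,\theta$. The choice $\psi=\frac{P-Q}{2(P+Q)}$ gives
$$F=\frac14\sum\frac{(P-Q)^2}{P+Q}\ge\frac14\sum(\sqrt P-\sqrt Q)^2\ge\frac\gamma2.$$
Since $F$ is concave in $\psi$ and affine in $\theta$, a single $\psi$ has $F\ge\gamma/2$ throughout $H$.

Let $m=\max_{\theta\in H}\mathbb E_{\lambda,\theta}[\psi+\psi^2]\in[-\frac14,\frac34]$ and $g=e^{\psi-m}$. Then $g$ takes values in $[\frac14,4]$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we have for $\theta\in H$
$$\mathbb E_{\lambda,\theta}\,g\le e^{-m}(1+m)\le1,\qquad\mathbb E_{\lambda,\nu}[1/g]\le\exp\big(m-\mathbb E_{\lambda,\nu}[\psi-\psi^2]\big)\le e^{-\gamma/2}.\quad■$$

**Lemma 4** *If $T'=\sup_{\nu\in K'}T(\nu,\rho)\ge1$, then for every $p\in\mathcal P$ the value of (4) is at most $1-\eta/(64T')$.*

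**Proof** By the minimax theorem we may fix $\nu\in K'$. Enlarging an allocation preserves feasibility in (2). So there is a $\tau$ with $|\tau|=2T'$ and $\|w\|\le\rho$, where $w=w(\nu,\tau)$. Take $\lambda=\tau/|\tau|$.

In coordinate $j$, the cells that meet $\{(L\theta)_j:\theta\in U(\nu,\tau)\}$ have total length at most $w_j+2\Delta_j$. The $p$-mass of all such cells is therefore at most
$$\frac{\langle z,w+2\Delta\rangle}{\alpha\rho}\le\frac{1+\eta/2}{1+\eta}\le1-\frac\eta4.$$

For each remaining cell, one of its two hypotheses is disjoint from $U(\nu,\tau)$. For that hypothesis, use the bet from Lemma 3 with $\gamma=1/(2T')$. Set all other bets to 1. The objective at $\nu$ is then at most
$$1-\frac\eta8(1-e^{-\gamma/2})\le1-\frac{\eta\gamma}{32}.\quad■$$

#### 4.2.3 Constructing the confidence band

**Lemma 5** *If $\mu\in K'$, then with probability at least $1-\delta'$ the round does not fail and returns a band containing $L\mu$.*

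**Proof** The wealth of a hypothesis containing $\mu$ is a nonnegative supermartingale. By Ville's inequality, some such hypothesis is rejected with probability at most $2N\cdot\delta'/(4N)=\delta'/2$. Outside this event, the band always contains $L\mu$. It remains to bound the probability of the last kind of failure in step 4.

Let $p$ attain $\Psi(Z)$. The Pythagorean inequality with $\pi\propto e^{-Z}$, followed by Gibbs' inequality, gives for any increment $Y$
$$\Psi(Z+Y)\ge\Psi(Z)+\min_{p'\in\mathcal P}\{\langle p',Y\rangle+KL(p',p)\}\ge\Psi(Z)-\log\sum_cp_ce^{-Y_c}.$$
In step 3,
$$e^{-Y_c}=(g_c^+g_c^-)^{-1/2}\le\tfrac12(1/g_c^++1/g_c^-).$$
Since $\mu\in K'$, the conditional expectation of $\sum_cp_ce^{-Y_c}$ is at most $v$. Hence
$$M_t=\frac{e^{-\Psi(Z^{(t)})}}{v_1\cdots v_t}$$
is a nonnegative supermartingale, with $M_0\le N$.

A cell inside the current band has neither hypothesis rejected, so $Z_c<\log(4N/\delta')$. By $(*)$, we have $\Psi(Z)<\log(4N/\delta')$ whenever the band is still too wide. Failure at time $t$ therefore forces $M_t>2N/\delta'$. By Ville's inequality, this has probability at most $\delta'/2$. ■

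**Proof of Theorem 1** Start with the smallest band containing $LK$. Choose an integer $R\ge0$ such that its width is at most $\alpha^{R+2}\epsilon$. Run rounds $r=R,\dots,0$ with
$$\rho_r=\alpha^r\epsilon,\qquad\delta_r=\delta\eta\alpha^{-r-1}.$$
The output of each round is a valid input for the next, and the final width is at most $\alpha\epsilon$.

If $T(\nu,\rho_r)<1$ for some $\nu$, then $U(\nu,\tau)=K$ for a feasible $\tau$. In that case the starting band has width at most $\rho_r$, and round $r$ takes no trials. Otherwise, Lemma 4 and step 4 limit the round to $C\eta^{-1}T'\log(2N/\delta_r)$ trials. In particular, the procedure always stops.

Since $\sum_r\delta_r\le\delta$, Lemma 5 shows that with probability at least $1-\delta$ every round succeeds and retains $L\mu$. On this event, every $\nu\in K'$ in round $r$ has $\|L(\nu-\mu)\|\le\alpha^2\rho_r$. Lemma 1 with $s=\alpha^{-r}$ gives
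$$T'\le\alpha^{-r}\,\bar T(\mu,\epsilon,\alpha^2\epsilon).$$
Also, $\log(2N/\delta_r)\le C\log\frac{2d}{\eta\delta}+(r+1)\eta$. Summing over rounds with $\sum_r\alpha^{-r}\le2/\eta$ and $\sum_r(r+1)\eta\alpha^{-r}\le4/\eta$ completes the proof. ■

#### 4.2.4 The logarithm and the neighborhood are necessary

Both examples use $L=I$ and the $\ell_\infty$ norm.

*The logarithm.* Let $K$ consist of all non-increasing vectors in $[0,1]^n$. Given $\nu$, group the arms into four runs according to which quarter of $[0,1]$ contains $\nu_i$. Put weight 128 on the first and last arm of each run. This confines those arms to within $1/8$, so $T(\nu,\frac12)\le1024$. However, a correct band of width less than 1 identifies each of the $n+1$ zero-one vectors in $K$. With $m$ trials, the average probability of doing so is at most $2^m/(n+1)$.

*The neighborhood.* Let $K$ be the probability simplex. If $\|\nu-\mathbf e_i\|_\infty\le(1-\eta)\epsilon$, then weight $8/(\eta\epsilon)^2$ on arm $i$ makes every $w_j$ at most $\epsilon$. So $\bar T(\mathbf e_i,\epsilon,(1-\eta)\epsilon)$ is bounded independently of $n$. Yet $m$ trials identify a uniformly random vertex with probability at most $(m+1)/n$. Thus, for $\epsilon<\frac12$, the radius in Theorem 1 cannot be reduced to any fixed fraction of $\epsilon$.

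### 4.3 The $\ell_2$ objective

A set can have small Euclidean diameter without fitting in a band of small Euclidean width. The oracle (1) can therefore be much cheaper than (2), and matching it is a separate problem.

#### 4.3.1 Adaptive allocation strategy

**Theorem 2** *Fix $K$, $L$, any norm, $\epsilon>0$ and $\delta\in(0,1)$. There is a procedure that, for every $\mu\in K$, with probability at least $1-\delta$ returns $\widehat\mu$ with $\|L(\widehat\mu-\mu)\|\le8\epsilon$ after at most*
$$C\sqrt n\,\bar B\,\log\frac{n(2+\bar B)}\delta$$
*trials, where $\bar B=\bar B(\mu,\epsilon,32\epsilon)$.*

For $L=I$ and the norm $n^{-1/2}\|\cdot\|_2$, we have $\bar B\le n/\epsilon^2$. The logarithm is then $O(\log(2n/(\epsilon\delta)))$ for $\epsilon\le1$.

**Proof** We first describe one round. It receives a compact convex set $K'\subseteq K$ containing $\mu$, and reaches error $8\rho$ with probability at least $1-\delta'$.

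Let $b=2\sup_{\nu\in K'}B(\nu,\rho)$. If $b<2$, then $V(\tau)\supseteq[-1,1]^n$ for a feasible $\tau$. So $LK$ has diameter at most $2\rho$, and no trials are needed. Otherwise, fix for each $\nu\in K'$ a feasible allocation $\tau^\nu$ with $|\tau^\nu|\le b$, and put $t=b/\sqrt n$.

*Uniform sampling replaces the small weights.* If $t\le1$, let $K''=K'$. If $t>1$, sample every arm $\lceil2t\log(4n/\delta')\rceil$ times. Let $K''$ consist of the points of $K'$ within $1/(2\sqrt t)$ of the empirical means in every coordinate. This costs at most $3\sqrt n\,b\log(4n/\delta')$ trials, and $\mu\in K''$ with probability at least $1-\delta'/2$. In both cases,
$$t(\theta_i-\nu_i)^2\le1\quad\text{for all }\theta,\nu\in K''\text{ and all }i.\tag{5}$$

*The large weights give a small net.* For $\nu\in K''$, the set $J=\{i:\tau_i^\nu>t\}$ has at most $\sqrt n$ elements. Divide $[0,1]$ into $\lceil\sqrt b\rceil$ equal intervals. Label $\nu$ by $J$ and by the intervals containing $\nu_i$ for $i\in J$. The number of labels is at most
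$$M=(1+n\lceil\sqrt b\rceil)^{\sqrt n}.$$
If $\theta$ and $\nu$ share a label, then $\theta-\nu\in V(\tau^\nu)$, by the label on $J$ and by (5) elsewhere. Hence $\|L(\theta-\nu)\|\le\rho$. Choose one representative of each label.

*A band separates the net.* For each pair of representatives $\nu,\nu'$, choose a functional $\phi$ of dual norm 1 with $\phi(L(\nu-\nu'))=\|L(\nu-\nu')\|$. Let $L'$ have the maps $\phi\circ L$ as its coordinates, of which there are at most $M^2$.

For the class $K''$, the target $L'$ and the $\ell_\infty$ norm, (3) gives $T(\nu,2\rho)\le2b$ for all $\nu$. Apply Theorem 1 with $\eta=1$ and fresh trials. With probability at least $1-\delta'/2$, it gives a band of width at most $4\rho$ containing $L'\mu$, after at most $Cb\log(2M/\delta')$ trials.

Return any $\widehat\mu\in K''$ with $L'\widehat\mu$ in this band, or an arbitrary point of $K$ if there is none. If $\nu,\nu'$ represent $\mu,\widehat\mu$, then
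$$\|L(\nu-\nu')\|\le|\phi(L(\mu-\widehat\mu))|+2\rho\le6\rho.$$
So $\|L(\widehat\mu-\mu)\|\le8\rho$. The round costs at most $C\sqrt n\,b\log(n(2+b)/\delta')$ trials.

*Combining rounds.* Run rounds $r=R,\dots,0$ with $\rho_r=2^r\epsilon$ and $\delta_r=2^{-r-1}\delta$. Start from $K'=K$, with $R$ so large that $LK$ has diameter at most $32\rho_R$. After round $r$, set
$$K'=\{\theta\in K:\|L(\theta-\widehat\mu)\|\le8\rho_r\}.$$
Then $LK'$ has diameter at most $32\rho_r$ at the start of each round $r$. As long as the rounds succeed, Lemma 1 gives $b\le2\cdot4^{-r}\bar B$. The costs sum to the stated bound. ■

#### 4.3.2 An oracle allocation that cannot be matched

Write $B^*=\sup_{\nu\in K}B(\nu,\epsilon)$. This is at least as large as every local benchmark $\bar B$.

**Theorem 3** *Let $L=I$, and let the norm be $\ell_2$, or more generally $\ell_p$ with $1<p<\infty$. For every $A\ge1$ there is a $c=c(A,p)>0$ with the following property. For all sufficiently large $n$, there are a polytope $K\subseteq S\cap[\frac14,\frac34]^n$ and an $\epsilon>0$, with $B^*\ge1$, such that every procedure has a $\mu\in K$ at which*
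$$\mathbb P_\mu\big(\text{it uses at most }c\sqrt n\,B^*\text{ trials and }\|\widehat\mu-\mu\|\le A\epsilon\big)\le\tfrac14.$$

Let $q\ge7$ be prime, let $\gamma\in(0,\frac12]$, and put $D=\lceil\gamma^3q\rceil$. For each of the $q^D$ polynomials $f$ over $\mathbb F_q$ of degree less than $D$, let $v_f\in\{0,1\}^{\mathbb F_q\times\mathbb F_q}$ be the indicator of its graph. Call the sets $\{s\}\times\mathbb F_q$ *columns*.

In this subsection, write $\langle x,y\rangle=q^{-1}\sum_ix_iy_i$ and $|x|_p^p=q^{-1}\sum_i|x_i|^p$. Distinct polynomials agree at fewer than $D$ points, so
$$\langle v_f,v_f\rangle=1,\qquad0\le\langle v_f,v_g\rangle\le\gamma^3\quad(f\ne g).\tag{6}$$

It is easy to verify a single $v_f$ from the $q$ entries on its graph. The next lemma shows that *every mixture* can also be verified from $O(q/\gamma^2)$ entries.

**Lemma 6** *Let $x=\sum_f\pi_fv_f$, where $\pi$ is a probability vector. There is a set $J$ of at most $2q/\gamma^2$ entries with the following property. If $x'=\sum_f\pi_f'v_f$ is another mixture and $|x_i-x_i'|\le\gamma^3$ for $i\in J$, then*
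$$\|\pi-\pi'\|_\infty\le5\gamma\qquad\text{and}\qquad|x-x'|_2^2\le11\gamma.$$

**Proof** Let $\Lambda=\{f:\pi_f\ge\gamma^2\}$, so that $|\Lambda|\le\gamma^{-2}$. Put
$$y=\sum_{f\notin\Lambda}\pi_fv_f,\qquad y'=\sum_{f\notin\Lambda}\pi_f'v_f.$$
By (6), $|y|_2^2\le\gamma^2+\gamma^3$. This is the average over columns of the sum of squared entries. So there is a column $s$ in which every entry of $y$ is at most $2\gamma$. Let $J$ consist of this column and the graphs of the polynomials in $\Lambda$.

Suppose $f\in\Lambda$. Then $|\langle v_f,x-x'\rangle|\le\gamma^3$. By (6), both $\langle v_f,x\rangle-\pi_f$ and $\langle v_f,x'\rangle-\pi_f'$ lie in $[0,\gamma^3]$. Hence $|\pi_f-\pi_f'|\le2\gamma^3$. Summing over $\Lambda$ shows that $x-y$ and $x'-y'$ differ by at most $2\gamma$ in every entry.

Suppose $f\notin\Lambda$. Then $\pi_f<\gamma^2$ and
$$\pi_f'\le y'(s,f(s))\le y(s,f(s))+\gamma^3+2\gamma\le5\gamma.$$
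This proves the first claim. For the second, (6) gives
$$|x-x'|_2^2\le\|\pi-\pi'\|_2^2+\gamma^3\|\pi-\pi'\|_1^2\le10\gamma+4\gamma^3\le11\gamma.\quad■$$

In contrast, finding $f$ requires a constant fraction of all $q^2$ entries.

**Lemma 7** *Let $f$ be uniformly random. An algorithm that adaptively reads at most $\gamma^3q^2/6$ entries of $v_f$, without noise, outputs $f$ with probability at most $2^{-D}$.*

**Proof** We may assume that the algorithm is deterministic and never repeats an entry. We may also stop it after it sees $D$ ones, since these determine $f$. It makes at most $m=Dq/(2e)$ readings, and its output is determined by the set of times at which it sees a one. The number of possible outputs is therefore at most
$$\sum_{j\le D}\binom{\lfloor m\rfloor}j\le(em/D)^D=2^{-D}q^D.\quad■$$

**Proof of Theorem 3** The statement is unaffected by rescaling the norm, so we use $|\cdot|_p$.

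*Choosing $\gamma$.* Any two mixtures satisfy $|x-x'|_1\le2$ and $\|x-x'\|_\infty\le1$. By Hölder's inequality, we can fix $\gamma=\gamma(A,p)$ so that $|x-x'|_2^2\le11\gamma$ implies $|x-x'|_p\le1/(2A)$. For $p=2$, take $\gamma=1/(44A^2)$.

*The class.* Choose a prime $q\in[\sqrt n/2,\sqrt n]$. Identify $\mathbb F_q\times\mathbb F_q$ with the first $q^2$ arms, and extend each $v_f$ by zeros. Put
$$\theta_i^0=\tfrac14+\tfrac14(1-i/n)^2,\qquad a=\frac1{4n^2},\qquad K=\theta^0+a\operatorname{conv}\{v_f\},\qquad\epsilon=\frac a{2A}.$$
The vector $\theta^0$ decreases by at least $a$ at each step, and its second differences equal $2a$. Therefore $K\subseteq S\cap[\frac14,\frac34]^n$.

Distinct vertices of $K$ are more than $a$ apart, because $|v_f-v_g|_p^p\ge2(1-\gamma^3)>1$. So an estimate of $\theta^0+av_f$ with error at most $A\epsilon$ identifies $f$. This separation also gives $B^*\ge1$.

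*The oracle.* Put weight $(a\gamma^3)^{-2}$ on each arm in the set $J$ from Lemma 6. This gives
$$B^*\le\frac{2q}{a^2\gamma^8}.\tag{7}$$

*Adaptive procedures.* Let $\mu=\theta^0+av_f$, with $f$ uniform. Put
$$\sigma=\frac{\gamma^3}{18},\qquad r=\Big\lfloor\frac{\sigma^2}{2a^2}\Big\rfloor,\qquad m=\frac{\sigma^3q^2}{2a^2}.$$
Truncate the procedure so that it uses at most $m$ trials. We simulate it using few exact readings of $v_f$.

At each of the first $q^2$ arms, the first $r$ outcomes have law $Q_0$ or $Q_1$, according to the entry of $v_f$. Their squared Hellinger distance is at most $ra^2$. Their total variation distance is therefore at most $\sqrt{2ra^2}\le\sigma$. So we can write
$$Q_x=(1-\sigma)Q+\sigma R_x\qquad(x=0,1)$$
for probability laws $Q,R_0,R_1$.

For each of these arms, toss an independent coin with probability $\sigma$ of heads. On heads, read the entry $x$ and draw the first $r$ outcomes from $R_x$. On tails, draw them from $Q$ without reading. If the procedure requests more than $r$ trials at the arm, read the entry and generate the further outcomes from their true law. The remaining arms have known means. This simulation is exact.

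At most $m/(r+1)\le\sigma q^2$ arms receive more than $r$ trials. By Chebyshev's inequality, there are at most $2\sigma q^2$ heads, except with probability $1/(\sigma q^2)$. Outside that event, the simulation reads at most $3\sigma q^2=\gamma^3q^2/6$ entries.

By Lemma 7, the procedure identifies $f$ with probability at most $2^{-D}+1/(\sigma q^2)$. This is at most $\frac14$ for large $n$, and so the same bound holds for some fixed $f$. Finally, (7) gives $m\ge\frac18\sigma^3\gamma^8\sqrt n\,B^*$. ■

In this example $B^*$ is polynomial in $n$. At fixed confidence, Theorems 2 and 3 therefore differ by a factor of $O(\log n)$.

#### 4.3.3 Brief aside: All monotone norms

For a monotone norm on $\mathbb R^d$ and $A\ge1$, let $k(A)$ be the least $k$ such that
$$\|x\|\le A\max_{|I|\le k}\|x_I\|\quad\text{for all }x.$$
Here $x_I$ keeps the coordinates in $I$ and sets the others to zero. For $\ell_\infty$ we have $k(A)=1$, and for $\ell_p$ we have $k(A)=\lceil d/A^p\rceil$. Together with Theorem 2, the next result shows that this parameter governs the worst-case price over all $K$ and $L$.

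**Theorem 4** *Fix a monotone norm on $\mathbb R^d$ and $A\ge1$.*

*(a) For all $K,L,\epsilon,\delta$ there is a procedure that, for every $\mu\in K$, with probability at least $1-\delta$ has error at most $8A\epsilon$ and uses at most*
$$C\,\bar B(\mu,\epsilon,16A\epsilon)\,\big(k(A)\log(2d)+\log(1/\delta)\big)$$
*trials.*

*(b) There is a universal $C_0$ with the following property. Suppose that $n\ge2d$ and*
$$\Gamma:=\frac{\min\{k(32A),\sqrt n\}}{(2A\log2n)^{C_0}}\ge1.$$
*Then there are $K,L,\epsilon$, with $B^*\ge1$, such that every procedure has a $\mu\in K$ at which it reaches error $A\epsilon$ within $\Gamma B^*$ trials with probability at most $\frac14$.*

**Proof** (a) Put $k=k(A)$. For each set $I$ of size $k$, take a $\frac12$-net of at most $5^k$ points in the dual unit sphere of $\mathbb R^I$. Apply these functionals to $x_I$. This gives at most $(5d)^k$ functionals $\phi$ with
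$$\|x\|/(2A)\le\max_\phi|\phi(x)|\le\|x\|.$$
Apply Theorem 1 to the targets $\phi(L\mu)$ in $\ell_\infty$, with accuracy $2\epsilon$ and $\eta=1$, and use (3). Return any point of $K$ consistent with the band.

(b) Put $\eta=1/(32A)$ and $k=k(32A)-1$. There is an $x\ge0$ with $\|x\|=1$ and $\|x_I\|<\eta$ whenever $|I|\le k$. Let
$$\ell=\lceil2\eta^{-2}\log(2ed)\rceil,\qquad\gamma=\frac2{5\ell},\qquad q_0=\min\Big\{\sqrt{n/2},\ \frac k{3\ell\log n}\Big\}.$$
Choose a prime $q\in[q_0/2,q_0]$, and take the polynomials of Section 4.3.2. For $C_0$ large, we have $q\ge\max\{7,\ell\}$ and $D\ge3$.

Give each polynomial an independent uniform sign vector $\xi_f\in\{\pm1\}^d$. Let $\odot$ denote the entrywise product. We establish two properties.

*Distinct vectors are separated.* Choose $z\ge0$ with $\|z\|_*\le1$ and $\sum_jz_jx_j=1$. After the $k$ largest terms are removed, the remaining terms sum to more than $1-\eta$, and each is at most $\eta/k$. Moreover,
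$$\|x\odot(\xi_f-\xi_g)\|\ge2\sum_jz_jx_j\mathbf 1\{\xi_{f,j}\ne\xi_{g,j}\}.$$
For $f\ne g$, Hoeffding's inequality applied to the remaining terms shows that this exceeds $\frac12$, except with probability $e^{-k/(32\eta)}\le e^{-k}$.

*Averages are small.* Let $\bar\xi$ be a fixed signed average of $\ell$ vectors $\xi_f$ with distinct indices. Its coordinates are independent, and each exceeds $\eta$ in absolute value with probability at most $1/(ed)$. So at most $k$ of them do, except with probability $e^{-k}$. In that case $\|x\odot\bar\xi\|\le2\eta$.

There are at most $q^{2D}+(2q^D)^\ell<e^k$ events to consider. We may therefore fix signs for which both properties hold throughout.

Let $a=1/(8n)$. Let $K$ be the convex hull of the vectors $(v_f,\frac12\mathbf 1+a\xi_f)$, padded with zeros. Define $L\theta=x\odot\theta^{(2)}/a$, where $\theta^{(2)}$ is the second block, and put $\epsilon=4\eta$.

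If $\|\pi-\pi'\|_\infty\le5\gamma$, then $(\pi-\pi')/2$ has $\ell_1$ norm at most 1 and $\ell_\infty$ norm at most $1/\ell$. It is therefore a convex combination of vectors with exactly $\ell$ nonzero entries, each equal to $\pm1/\ell$. So the corresponding targets differ by at most $\epsilon$, and Lemma 6 gives $B^*\le2q/\gamma^8$.

The targets of distinct vertices are more than $\frac12$ apart. Hence $B^*\ge1$, and an error of at most $A\epsilon=\frac18$ identifies $f$. Over at most $n$ trials, replacing the outcomes in the second block by fair coins changes probabilities by at most $na=\frac18$. By Lemma 7, a budget of $\gamma^3q^2/6$ trials succeeds with average probability at most $2^{-D}+\frac18\le\frac14$. This budget is at least $\gamma^{11}qB^*/12$, which is at least $\Gamma B^*$ for $C_0$ large. ■

## 5 Measuring an individual's forgetting function

When monotonicity is the only shape assumption, the neighborhood in Theorem 1 can be removed.

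**Corollary 1** *Let $K$ consist of all non-increasing vectors in $[\frac14,\frac34]^n$, let $L=I$, and fix any monotone norm. Run the procedure of Theorem 1 with accuracy $\epsilon/2$ and $\eta=1$. For every $\mu\in K$, with probability at least $1-\delta$, it returns a band of width at most $\epsilon$ containing $\mu$ after at most*
$$C\,(1+T(\mu,2\epsilon))\log(2n/\delta)$$
*trials. For $\delta\le1/100$, every procedure with this width and coverage needs at least $T(\mu,2\epsilon)\log(1/\delta)/1600$ expected trials at $\mu$.*

**Proof** The lower bound is Lemma 2. For the upper bound, it suffices to show that $T(\nu,\epsilon/2)\le C(1+|\tau|)$ whenever $\|\nu-\mu\|\le2\epsilon$ and $w=w(\mu,\tau)$ has norm at most $2\epsilon$.

Partition $[\frac14,\frac34]$ by repeated bisection, in the manner of [3]. Split an interval $J$ whenever
$$|J|^2\sum_{i:\mu_i\in J}\tau_i>1.$$
The minimal split intervals are disjoint, so their values of $|J|^{-2}$ sum to at most $|\tau|$. Including their ancestors increases the sum by a factor of at most $4/3$. The final intervals therefore satisfy $\sum_J|J|^{-2}\le4+11|\tau|$.

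For a final interval $J$, move all $\mu_i\in J$ to the same endpoint of $J$. Either choice of endpoint gives a point of $U(\mu,\tau)$. Hence $w_i\ge|J|$ whenever $\mu_i\in J$.

Put $s=1/36$. For each final interval $J$, with left endpoint $a$, partition the real line at the points
$$a\pm|J|((1+s)^m-1),\qquad m\ge0.$$
The pieces have lengths $r_m=s|J|(1+s)^m$. The arms with $\mu_i\in J$ and $\nu_i$ in a given piece form a run of consecutive indices. Put weight $2/r_m^2$ on the first and last arm of each such run. Summing the geometric series, the resulting allocation satisfies $|\tau'|\le C\sum_J|J|^{-2}$.

Any $\theta\in U(\nu,\tau')$ is within $r_m$ of $\nu$ at the ends of a run. By monotonicity, every arm in the run satisfies
$$w_i(\nu,\tau')\le3r_m\le3s(|J|+|\nu_i-a|)\le3s(2w_i+|\nu_i-\mu_i|).$$
Therefore $\|w(\nu,\tau')\|\le18s\epsilon=\epsilon/2$. ■

## 6 Discussion

Whether an oracle allocation can be matched depends on what it certifies. A band is a short list of linear claims. Convexity lets each trial make progress on a weighted average of them, so the price is logarithmic. A Euclidean ball makes claims in exponentially many directions, and finding a cheap certificate can then cost $\sqrt n$ times more than checking it. Any better $\ell_2$ guarantee for a particular shape constraint must use more than its convexity.

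The results have limits. Theorem 3 concerns a subclass of $S$ and the oracle (1). It does not assert a gap for $S$ itself, or for the separate Gaussian-width program in [1]. The procedure of Theorem 1 uses convex programs with polynomially many variables, whereas that of Theorem 2 uses an exponentially large net. We do not know whether the $\sqrt n$ price can be attained efficiently.
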